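# Subsampled Bayesian Leave-One-Out Cross-Validation with Bounded Total Error in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling with the difference estimator makes Bayesian leave-one-out cross-validation (LOO) affordable for large data. Its existing guarantee concerns a correctly specified model of fixed dimension, and bounds the error in the total log score by $o(n)$. For smooth log-concave regression with a Gaussian prior and random covariates, we construct a LOO surrogate from two posterior draws, one convex fit and one exact fold. Its mean error is $O(1/n)$ per observation, even when the model is misspecified and the dimension is proportional to $n$ or larger. With $m$ further folds, the total error is $O(m^{-1/2})$ for Lipschitz log-likelihoods and $O(m^{-1/2+\varepsilon})$ in general, uniformly in the data size and the dimension. Under the same assumptions, the earlier surrogates can leave a total error of order $n$.

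## 1 INTRODUCTION

Bayesian models are often ranked by their expected log predictive density (elpd). The reported score is a sum over all $n$ observations, and two competitive models may differ by only a few units. A numerical approximation of this score should therefore have a *total* error that stays bounded as $n$ grows. This should remain true when the models grow with the data.

### 1.1 Leave-one-out cross-validation

With $y_{-i}$ denoting the data without observation $i$, the LOO score is

$$\mathrm{elpd}_{\rm loo}=\sum_{i=1}^n\pi_i,\qquad \pi_i=\log\int p(y_i\mid\theta)\,p(\theta\mid y_{-i})\,d\theta. \tag{1}$$

Conditioning on covariates is suppressed throughout. We call the evaluation of one $\pi_i$ an *exact fold*. Done directly, each exact fold requires a new posterior.

### 1.2 Approximations of LOO

The usual single-fit approximations are importance sampling (Gelfand, 1996; Vehtari et al., 2017) and WAIC, which is asymptotically equivalent to LOO in a fixed model (Watanabe, 2010). Silva and Zanella (2024) give a mixture importance sampler with finite asymptotic variance, and Vehtari and Bockting (2026) develop diagnostics for the total Monte Carlo error. Another approach treats the LOO distribution of the linear predictor, called the *cavity distribution*, as Gaussian (Opper and Winther, 2000; Vehtari et al., 2016). Those papers support the approximation with heuristic arguments and experiments.

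When the dimension $d$ is proportional to $n$, rigorous cavity arguments describe limits of log-concave Gibbs measures and posteriors (Shcherbina and Tirozzi, 2003; Barbier et al., 2021; Sáenz and Sur, 2026). The error bounds for approximate LOO that we know in this regime concern penalized point estimates. They are of order $n^{-1/2}$ per observation, up to logarithms. See Rahnama Rad and Maleki (2020) and, for nonsmooth penalties, Bellec (2025) and Lin et al. (2026).

### 1.3 Subsampling LOO in Large Data

Building on Magnusson et al. (2019), Magnusson et al. (2020) combine surrogates $\tilde\pi_i$ with exact folds on a simple random sample $\mathcal S$ of size $m$, drawn without replacement:

$$\widehat{\mathrm{elpd}}=\sum_{i=1}^n\tilde\pi_i+\frac nm\sum_{j\in\mathcal S}(\pi_j-\tilde\pi_j). \tag{2}$$

Their surrogates are the plug-in log density (plpd), WAIC, Taylor approximations of WAIC, and importance sampling with $S$ posterior draws. Their Propositions 2 and 3 show that, for fixed $m$ and $S$,

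$$\mathbb E\,|\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo}|=o(n). \tag{3}$$

This leaves two problems. First, an $o(n)$ error can exceed the difference between the models being compared. Second, (3) assumes a correctly specified model of fixed dimension and rests on posterior consistency. When $d$ is proportional to $n$, the posterior generally does not contract (Sáenz and Sur, 2026).

### 1.4 Contributions and Limitations

We keep the estimator (2), with a fixed number of draws and exact folds, and change the surrogate. For log-concave regression, we prove that the new surrogate has mean error $O(1/n)$ per observation. The right side of (3) then becomes $O(m^{-1/2})$, or $O(m^{-1/2+\varepsilon})$ if the log-likelihood is not Lipschitz. The constants depend on neither $n$ nor $d$, and neither correct specification nor posterior consistency is needed. We also prove that (3) can fail for the earlier surrogates under our assumptions. To our knowledge, no earlier result gives bounded total error from a bounded number of draws and folds for non-Gaussian likelihoods in proportional dimension.

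Several ideas are borrowed.

- The Gaussian cavity formula and the mean-field equations behind our convex fit come from Opper and Winther (2000).
- The leverage formula is the one used in approximate LOO (Rahnama Rad and Maleki, 2020).
- The choice of the calibrating fold is one-dimensional volume sampling (Dereziński and Warmuth, 2018).
- Gaussian approximation of random projections at a rate of about $1/d$ is known (Bobkov et al., 2020; Klartag, 2026). We prove the version we need by iterating a Stein kernel, in the spirit of Fathi (2018).

Our model class is not a superset of the one in Magnusson et al. (2020). We require a smooth log-concave likelihood in one linear predictor, a Gaussian prior, and concentrated covariates with vanishing first and third moments. As in (2), sampled folds are treated as exact. So are the two posterior draws, the convex fit and one-dimensional integrals.

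## 2 HIGH-DIMENSIONAL MODEL COMPARISON USING LOO

We consider the model

$$p(y_i\mid\theta)=\exp\{-\ell_i(x_i^\top\theta)\},\qquad \theta\sim N(0,Q^{-1}), \tag{4}$$

where $\theta\in\mathbb R^d$, $\ell_i=\ell(y_i,\cdot)$, and $Q$ is deterministic and positive definite. The matrix $X$ has rows $x_i^\top$.

Let $\mu_i$ and $v_i$ be the mean and variance of $f_i=x_i^\top\theta$ under $p(\theta\mid y_{-i})$. If this cavity distribution were Gaussian, then $\pi_i$ would equal $-A_i(\mu_i,v_i)$, where

$$A_i(\mu,v)=-\log\mathbb E_\xi\exp\{-\ell_i(\mu+\sqrt v\,\xi)\},\qquad \xi\sim N(0,1). \tag{5}$$

Primes on $A_i$ denote derivatives in $\mu$. The task is to account for the $2n$ unknowns $\mu_i,v_i$ to accuracy $1/n$.

### 2.1 A Pilot Fit from Two Draws

Take two independent draws $\theta^{(1)},\theta^{(2)}$ from $p(\theta\mid y)$, and put $f_j^{(s)}=x_j^\top\theta^{(s)}$. Define

$$\begin{aligned}
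\hat N&=\frac1{2n}\sum_j\big(f_j^{(1)}-f_j^{(2)}\big)^2,\\
\hat D&=\max\Big\{\frac1n,\ 1-\frac1{2n}\sum_j\big(f_j^{(1)}-f_j^{(2)}\big)\big(\ell_j'(f_j^{(1)})-\ell_j'(f_j^{(2)})\big)\Big\}.
\end{aligned}\tag{6}$$

The *pilot variance* $\hat v$ is the smallest positive multiple of $n^{-1/2}$ that is at least $\hat N/\hat D$. The *pilot fit* is

$$\hat\theta=\arg\min_\theta\Big\{\tfrac12\theta^\top Q\theta+\sum_j\Phi_{j,\hat v}(x_j^\top\theta)\Big\},\qquad
\Phi_{j,v}(u)=\max_\mu\Big\{A_j(\mu,v)-\frac{(\mu-u)^2}{2v}\Big\}. \tag{7}$$

This problem is strongly convex (Lemma 5). Set

$$g_i=\Phi_{i,\hat v}'(x_i^\top\hat\theta),\qquad \hat\mu_i=x_i^\top\hat\theta+\hat vg_i.$$

We will show that $(\hat\mu_i,\hat v)$ estimates $(\mu_i,v_i)$ with error of order $n^{-1/2}$.

### 2.2 Calibration with One Exact Fold

With the derivatives of $A_i$ evaluated at $(\hat\mu_i,\hat v)$, define

$$b_i=A_i'',\qquad \eta_i=\frac1{1-\hat vb_i},\qquad \Lambda_i=\eta_ib_i,\qquad \zeta_i=\tfrac12\eta_iA_i''',$$

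$$R=\{Q+X^\top\mathrm{diag}(\Lambda)X\}^{-1},\qquad H=XRX^\top,\qquad r_i=\frac{H_{ii}}{1-\Lambda_iH_{ii}}.$$

The key fact (Lemma 10) is that $v_i=r_i+\Delta$ up to an error of order $1/n$, for a single unknown number $\Delta$ shared by all observations. The first-order effect of the variances on the log densities is given by the matrix $M$ with

$$(Mz)_i=g_i\eta_i\sum_jH_{ij}\zeta_jz_j-\big\{\tfrac12(b_i+g_i^2)+\hat vg_i\zeta_i\big\}z_i.$$

Put

$$\pi_i^\circ=-A_i(\hat\mu_i,\hat v)+\{M(r-\hat v\mathbf 1)\}_i,\qquad \beta=M\mathbf 1. \tag{8}$$

Then $\pi$ is close to $\pi^\circ+\Delta\beta$, and one exact fold can be used to fit $\Delta$. Draw an index $J$, choosing $j$ with probability proportional to $\beta_j^2/(1+|g_j|)^2$. Our surrogate is

$$\tilde\pi_i=\pi_i^\circ+\beta_i\,\frac{\pi_J-\pi_J^\circ}{\beta_J}. \tag{9}$$

If $\beta=0$, take $\tilde\pi=\pi^\circ$.

### 2.3 Summary of Approach

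To compare two models:

1. For each model, take two posterior draws and compute $\hat v$.
2. For each model, solve (7) and form (8).
3. For each model, draw $J$, compute that exact fold, and form (9).
4. Draw one independent subsample $\mathcal S$, shared by both models.
5. Evaluate (2) for each model and subtract.

The subsample is independent of the surrogates, so (2) remains unbiased given the data.

### 2.4 Finite-Sample Properties

Let $n\ge3$ and let the pairs $(x_i,y_i)$ be independent and identically distributed. Their law, $d$ and $Q$ may depend on $n$. We assume the following, with constants $0\le\alpha\le L$, $B$ and $(B_p)_{p\ge1}$.

- **(i)** Each $\ell_i$ is $C^5$, with $\alpha\le\ell_i''\le L$ and $|\ell_i^{(k)}|\le L$ for $k=3,4,5$.
- **(ii)** For every $a\in\mathbb R^d$, $\mathbb E(a^\top x_1)=\mathbb E(a^\top x_1)^3=0$. Also $\mathbb E|x_1|^2\le B$, and $x_1$ satisfies the log-Sobolev inequality $\mathrm{Ent}(\varphi^2)\le(2B/n)\,\mathbb E|\nabla\varphi|^2$.
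- **(iii)** For every $p\ge1$, the $L^p$ norms of $\ell_1'(0)$ and of $1/\lambda_{\min}\big(Q+\alpha\sum_{j=3}^nx_jx_j^\top\big)$ are at most $B_p$.

The conditional law of $y_i$ given $x_i$ is otherwise arbitrary. The procedure is invariant under invertible linear changes of $\theta$, so the assumptions need only hold in some coordinates. Section 3.1 verifies them for standard models.

Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$, with expectation over all randomness. Constants depend only on $L$, $B$, $(B_p)$ and their subscripts.

**Proposition 1.** *Under (i)–(iii), the surrogate (9) satisfies*

$$\|\tilde\pi_i-\pi_i\|_q\le\frac{C_q}{n}$$

*for every $i$ and $1\le q<2$. If also $|\ell_i'|\le L$, this holds for $q=2$. In particular, $\mathbb E\,|\sum_i\tilde\pi_i-\mathrm{elpd}_{\rm loo}|\le C$.*

**Proposition 2.** *Assume (i)–(iii) and use the surrogate (9) in (2). For all $1\le m\le n$ and $\varepsilon>0$,*

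$$\mathbb E\,|\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo}|\le C_\varepsilon\,m^{-1/2+\varepsilon}.$$

*If also $|\ell_i'|\le L$, then*

$$\mathbb E\,(\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo})^2\le C\Big(\frac1m-\frac1n\Big).$$

*The same bounds hold for the estimated difference between two models that both satisfy the respective assumptions.*

Both proofs are in the supplementary material.

*Remark.* For two models with Lipschitz log-likelihoods, consider the event that their exact LOO scores differ by at least $t$ and the estimate ranks them wrongly. By Markov's inequality it has probability at most $C/(mt^2)$, whatever $n$ and $d$ are.

### 2.5 Computational Cost

Each model needs two posterior draws, one convex minimization and at most $m+1$ exact folds. The remaining work consists of $O(n)$ one-dimensional integrals and $O(nd^2+d^3)$ arithmetic operations, since only the diagonal of $H$ and two products with $H$ are used. For $d=O(n)$, this arithmetic has the same order as that of the full-covariance gradient approximation of WAIC in Magnusson et al. (2020). The covariate distribution need not be known.

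## 3 EXAMPLES

### 3.1 Models Covered

Logistic regression and linear regression with logistic errors satisfy (i) with $\alpha=0$ and bounded $\ell_i'$. They need no moment condition on the response. Gaussian regression with known variance satisfies (i) with $\alpha>0$, and the condition on $\ell_1'(0)$ asks for bounded moments of $y_1$.

Probit regression also satisfies (i). Up to reflection and an additive constant,

$$\ell(f)=\frac{f^2}{2}-\log\int_0^\infty e^{fs-s^2/2}\,ds.$$

The derivatives of order at least two of the logarithm are cumulants of a truncated $N(f,1)$ law. That law is 1-strongly log-concave, so its variance is at most one and its higher cumulants are bounded uniformly in $f$.

Suppose now that the covariates are $N(0,\Omega)$ with $\Omega\preceq BI$, and that the coefficients have prior $N(0,I/d)$. Divide the covariates by $\sqrt{\max(n,d)}$ and rescale the coefficients accordingly. Then (ii) holds, and $Q=\min(1,d/n)I$. The eigenvalue condition in (iii) holds in two cases.

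- It holds for every likelihood above when $d\ge\delta n$ for a fixed $\delta>0$, with no upper limit on $d$.
- It holds for **all** $d\ge1$ when $\alpha>0$ is fixed and $\Omega\succeq I/B$.

For the second case, only $d\le n/4$ remains to be checked. The least singular value of a standard Gaussian $(n-2)\times d$ matrix is below $\sqrt{n-2}-\sqrt d-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Thus the eigenvalue in (iii) exceeds a positive constant except with exponentially small probability. It is always at least $1/n$, so the moment bounds follow.

### 3.2 The Earlier Surrogates

The next example is correctly specified and satisfies (i)–(iii).

**Proposition 3.** *Let $d=n$, $Q=I$, $x_i\sim N(0,I/n)$ and $p(y_i\mid\theta)=N(y_i;x_i^\top\theta,1)$. Let $y_i\sim N(0,1)$ be independent of $x_i$. Take as surrogate either*

- *(a) the plpd at the posterior mode, $\log p(y_i\mid y)$, WAIC, or a full-covariance first- or second-order Taylor approximation of WAIC at the mode; or*
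- *(b) any function, the same for all $i$, of the values $\log p(y_i\mid\theta^{(s)})$ at $S$ independent posterior draws.*

*Put $S=1$ in case (a). There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le m\le n$,*

$$\mathbb E\,(\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo})^2\ge\frac{c\,n^2}{S}\Big(\frac1m-\frac1n\Big).$$

*For the surrogates in (a) and for importance sampling, (3) fails for every fixed $m$ and $S$.*

The proof is in the supplementary material. Case (b) includes truncated and Pareto-smoothed importance sampling. With $S$ fixed, all these surrogates need $m=n-O(1)$ exact folds to reach a bounded mean squared error.

## 4 Conclusions

In smooth log-concave regression, two posterior draws and a convex fit determine the $n$ LOO log densities to accuracy $1/n$, apart from one scalar. One exact fold supplies that scalar. The accuracy of the difference estimator is then governed by the subsample size alone, including in regimes where the posterior does not contract.

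We have not treated intercepts, unknown prior scales, Monte Carlo error within the sampled folds, or logistic and probit models with $d=o(n)$ under the prior of Section 3.1. We have also not studied the constants numerically.

---

# SUPPLEMENTARY MATERIAL

## Proofs

### Notation and standard facts

We write $|\cdot|$ and $|\cdot|_4$ for the Euclidean and $\ell^4$ norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Products and quotients of vectors indexed by observations are taken coordinatewise.

For deterministic $a$, write $Z\prec a$ or $Z=O_\prec(a)$ if $\|Z\|_p\le C_pa$ for every finite $p$. Such bounds are uniform in indices and interpolation parameters. By Hölder's and Minkowski's inequalities they can be multiplied, added and integrated. If $n$ coordinates each satisfy $Z_j\prec a$, then $|Z|\prec\sqrt n\,a$.

The symbol $\lambda$ denotes the least eigenvalue of $Q+\alpha\sum_jx_jx_j^\top$, with the sum over the observations in use. We never omit more than two, so $1/\lambda\prec1$. The corresponding negative log posterior $U$ satisfies $\nabla^2U\succeq\lambda I$.

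Say that a law satisfies LSI($\kappa$) if $\mathrm{Ent}(\varphi^2)\le2\kappa\mathbb E|\nabla\varphi|^2$. We use the following facts (Bakry et al., 2014).

- LSI($\kappa$) is preserved under products.
- It implies $\mathrm{Var}\,\varphi\le\kappa\mathbb E|\nabla\varphi|^2$.
- It implies $\mathbb Ee^{s(\varphi-\mathbb E\varphi)}\le e^{\kappa s^2/2}$ for 1-Lipschitz $\varphi$.
- A density proportional to $e^{-U}$ with $\nabla^2U\succeq\lambda I$ satisfies LSI($1/\lambda$).

By Aida and Stroock (1994), LSI($\kappa$) also implies

$$\|\varphi-\mathbb E\varphi\|_p\le C\sqrt{p\kappa}\,\|\nabla\varphi\|_p,\qquad p\ge2. \tag{10}$$

This extends to vector-valued $\varphi$, with the Frobenius norm on $\nabla\varphi$. To see this, apply the scalar inequality to $|\varphi-\mathbb E\varphi|$ and bound its mean by the variance inequality in each coordinate.

For a 3-tensor $T$, let $\|T\|_*$ be the largest Frobenius norm of a matrix obtained by contracting any one slot with a unit vector. Applying a matrix $G$ to one slot multiplies this norm by at most $\|G\|$. Since $\|X^\top\mathrm{diag}(z)X\|_F\le\|X\|^2|z|$,

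$$\Big\|\sum_jc_jx_j^{\otimes3}\Big\|_*\le\|X\|^3\max_j|c_j|. \tag{11}$$

Finally, put $\Sigma=\mathbb Ex_1x_1^\top$. By (ii), $\|\Sigma\|\le B/n$ and $\operatorname{tr}\Sigma\le B$, so $\|\Sigma\|_F\le B/\sqrt n$.

### Preliminary lemmas

**Lemma 4.** *We have $\|X\|\prec1$. For $x=x_1$, $p\ge2$, and a deterministic vector $a$, matrix $G$ and 3-tensor $T$,*

$$\|a^\top x\|_p\le C\sqrt{p/n}\,|a|,\qquad \|x^\top Gx-\operatorname{tr}\Sigma G\|_p\le Cp\min\Big\{\frac{\|G\|_F}{n},\frac{\|G\|}{\sqrt n}\Big\},$$

$$\|T[\cdot,x,x]\|_p\le\frac{Cp\|T\|_*}{\sqrt n},\qquad \|T[x,x,x]\|_p\le\frac{Cp^{3/2}\|T\|_*}{n}.$$

*Proof.* For a unit vector $u\in\mathbb R^n$, the function $|X^\top u|$ of $X$ is 1-Lipschitz and has mean at most $\sqrt B$. A $1/2$-net of the sphere with at most $5^n$ points gives

$$\mathbb P(\|X\|>2\sqrt B+2t)\le5^ne^{-nt^2/(2B)}.$$

Hence $\|X\|\prec1$.

Inequality (10) gives the bound on $a^\top x$. Applied to $|x|$ and to $Gx$, it gives $\|x\|_p\le C\sqrt p$ and $\|Gx\|_p\le C\sqrt{p/n}\,\|G\|_F$. The gradient of $x^\top Gx$ is $(G+G^\top)x$, so another application gives both quadratic bounds.

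The mean of $T[\cdot,x,x]$ has norm at most $\|T\|_*\|\Sigma\|_F$, and its derivative has Frobenius norm at most $2\|T\|_*|x|$. This proves the third bound, whichever slot is left free. Finally, $T[x,x,x]$ has mean zero by (ii), and its gradient is a sum of three vectors of the preceding type. ∎

**Lemma 5.** *Drop the observation index, and take moments under the density proportional to $e^{-\ell(f)}N(f;\mu,v)$. Then*

$$\begin{gathered}
\mathrm E\,\ell'=A',\qquad \mathrm E\,\ell''-\mathrm{Var}\,\ell'=A'',\qquad \mathrm Ef=\mu-vA',\\
\mathrm{Var}f=v(1-vA''),\qquad \mathrm{Cov}(f,\ell')=vA'',\qquad \partial_vA=\tfrac12(A''-A'^2).
\end{gathered}\tag{12}$$

*Moreover, $1+\alpha v\le(1-vA'')^{-1}\le1+Lv$. The map $\mu\mapsto u=\mu-vA'$ is an increasing bijection of $\mathbb R$, and*

$$\Phi_v'(u)=A',\qquad \Phi_v''(u)=\frac{A''}{1-vA''}\in[\alpha,L]. \tag{13}$$

*We have $|A'|\le|\ell'(0)|+L|\mu|+L\sqrt v$. The $\mu$-derivatives of $A$ of orders 2 to 5, and $\Phi_v'''$ and $\Phi_v''''$, are bounded by a polynomial in $v$ alone.*

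*Proof.* Differentiating (5) gives the first two identities. Differentiating the Gaussian density instead gives $\mathrm Ef=\mu-vA'$ and $\mathrm{Cov}(f,\varphi)=v\,\partial_\mu\mathrm E\varphi$, which yield the next three. The last is the heat equation for $e^{-A}$.

The negative log density $U_0$ has second derivative between $1/v+\alpha$ and $1/v+L$. The variance inequality and $1=\mathrm{Cov}(f,U_0')^2\le\mathrm{Var}f\cdot\mathrm EU_0''$ give

$$\frac{v}{1+Lv}\le\mathrm{Var}f\le\frac{v}{1+\alpha v}.$$

This proves the bounds on $1-vA''$ and the bijectivity. The maximizer in (7) solves $u=\mu-vA'$, which gives (13).

Since $u=\mathrm Ef$, we have $|A'-\ell'(u)|\le L\sqrt v$. Also $\ell'(u)=\ell'(\mu)-cvA'$ for some $c\ge0$. Hence $|A'|\le|\ell'(\mu)|+L\sqrt v$.

For $2\le k\le5$, the derivative $\partial_\mu^kA$ equals $\mathrm E\ell^{(k)}$ plus a signed sum of joint cumulants, of order at least two, of derivatives of $\ell$. The centered variable $\ell'-\mathrm E\ell'$ has $L^p$ norm at most $C_p\sqrt v$ by (10), and the other derivatives are bounded. This bounds $\partial_\mu^kA$. Differentiating (13) with $d\mu/du=(1-vA'')^{-1}$ bounds the derivatives of $\Phi_v$. ∎

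By the last identity in (12), all first and second partial derivatives of $A$ and $A'$ in $(\mu,v)$ are bounded by a polynomial in $|\ell'(0)|$, $|\mu|$ and $v$. So are the first partial derivatives of $A''/(1-vA'')$. The value $v=0$ is covered by continuity.

**Lemma 6.** *Let $\nu\propto e^{-U}$ be one of our posteriors, with design $X$ and covariance $\Gamma_\nu$. For each $C^1$ function $\varphi$ whose gradient grows at most linearly, there is a vector field $\mathcal D\varphi$, depending only on $\nu$ and $\varphi$, such that*

$$\mathrm{Cov}_\nu(\varphi,\psi)=\mathrm E_\nu[\nabla\psi^\top\mathcal D\varphi],\qquad \|\mathcal D\varphi\|_{L^p(\nu)}\le\lambda^{-1}\|\nabla\varphi\|_{L^p(\nu)}\quad(1\le p\le\infty). \tag{14}$$

*There is also a tensor field $W$, depending only on $\nu$, with $\|W(\theta)\|_*\le L\|X\|^3\lambda^{-3}$, such that for every $x$ and $f=x^\top\theta$,*

$$\mathrm{Cov}_\nu(\theta,F(f))=\Gamma_\nu x\,\mathrm E_\nu F'(f)+\mathrm E_\nu\big[W[\cdot,x,x]\,F''(f)\big]. \tag{15}$$

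*Here $\psi\in C^1$ and $F\in C^2$, together with these derivatives, may grow at most exponentially.*

*Proof.* We use the semigroup form of the covariance representation of Helffer and Sjöstrand (1994). Let $P_t$ be the semigroup of the diffusion with generator $\nabla\cdot\nabla-\nabla U\cdot\nabla$, and let $\theta_t$ be its path started at $\theta$.

The Jacobians $G_{s,t}=\partial\theta_t/\partial\theta_s$ solve $\partial_tG_{s,t}=-\nabla^2U(\theta_t)G_{s,t}$. Therefore $\|G_{s,t}\|\le e^{-\lambda(t-s)}$. Put

$$\mathcal D\varphi=\int_0^\infty\nabla P_t\varphi\,dt=\int_0^\infty\mathrm E\big[G_{0,t}^\top\nabla\varphi(\theta_t)\big]\,dt.$$

Integrating $-\partial_t\mathrm E_\nu[\psi P_t\varphi]=\mathrm E_\nu[\nabla\psi^\top\nabla P_t\varphi]$ over $t$ gives the identity in (14). The Gaussian tails of $\nu$ justify the integrations. The norm bound follows from $|\nabla P_t\varphi|\le e^{-\lambda t}P_t|\nabla\varphi|$ and the contractivity of $P_t$ on $L^p(\nu)$.

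Let $\tau=\int_0^\infty\mathrm EG_{0,t}\,dt$. Applying (14) to the coordinate functions gives $\mathrm{Cov}_\nu(\theta,\psi)=\mathrm E_\nu[\tau\nabla\psi]$. In particular, $\mathrm E_\nu\tau=\Gamma_\nu$. Differentiating the Jacobian equation in the initial point gives

$$\nabla G_{0,t}[a,a']=-\int_0^tG_{s,t}\,\nabla^3U(\theta_s)[\cdot,G_{0,s}a,G_{0,s}a']\,ds.$$

By (11), $\|\nabla^3U\|_*\le L\|X\|^3$. Hence

$$\|\nabla\tau\|_*\le L\|X\|^3\int_0^\infty\!\!\int_0^te^{-\lambda(t-s)-2\lambda s}\,ds\,dt=\frac{L\|X\|^3}{2\lambda^2}.$$

Define $W_{abc}=(\mathcal D\tau_{ab})_c$. It is obtained by applying $G_{0,t}$ to one slot of $\nabla\tau(\theta_t)$, averaging and integrating, so it has the stated bound. Now write

$$\mathrm E_\nu[\tau xF']=\Gamma_\nu x\,\mathrm E_\nu F'+\mathrm{Cov}_\nu(\tau x,F'),$$

and apply (14) to the last term to obtain (15). ∎

### The posterior and its cavity distributions

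Let $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to the full posterior. Denote its mean and covariance by $\bar\theta$ and $\Gamma$, and those of $p(\theta\mid y_{-i})$ by $\bar\theta_{-i}$ and $\Gamma_{-i}$. Put $\gamma_i=\langle\ell_i'(f_i)\rangle$. Integration by parts gives

$$Q\bar\theta+X^\top\gamma=0,\qquad Q\Gamma+\sum_jx_j\,\mathrm{Cov}(\theta,\ell_j'(f_j))^\top=I. \tag{16}$$

**Lemma 7.** *The quantities $\mu_i$, $v_i$ and $\langle|f_i|^k\rangle$, for each fixed $k$, are $O_\prec(1)$. With $A_i$ and its derivatives evaluated at $(\mu_i,v_i)$, each of the following holds up to $O_\prec(1/n)$:*

$$\begin{gathered}
\pi_i=-A_i,\qquad \gamma_i=A_i',\qquad x_i^\top\bar\theta=\mu_i-v_iA_i',\\
\mathrm{Var}f_i=v_i(1-v_iA_i''),\qquad \mathrm{Cov}(f_i,\ell_i')=v_iA_i''.
\end{gathered}\tag{17}$$

*Furthermore, with $\Lambda_i^*=A_i''/(1-v_iA_i'')$,*

$$\operatorname{tr}\Sigma(\Gamma-\Gamma_{-i})\prec n^{-1},\qquad v_i-\operatorname{tr}\Sigma\Gamma\prec n^{-1/2}, \tag{18}$$

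$$\big\|\Gamma-\{Q+X^\top\mathrm{diag}(\Lambda^*)X\}^{-1}\big\|_F\prec1. \tag{19}$$

*Proof.* **Step 1: rough bounds.** Put $u_j=x_j^\top\bar\theta$. We have $|\gamma_j-\ell_j'(u_j)|\le L|x_j|/\sqrt\lambda$ and $u_j\ell_j'(u_j)\ge\alpha u_j^2-|u_j\ell_j'(0)|$. The first identity in (16) gives

$$\lambda|\bar\theta|^2\le\bar\theta^\top Q\bar\theta+\alpha|u|^2\le\sum_j|u_j|\big(|\ell_j'(0)|+L|x_j|/\sqrt\lambda\big).$$

Since $|u|\le\|X\||\bar\theta|$, it follows that $|\bar\theta|\prec\sqrt n$. The same argument applies to $\bar\theta_{-i}$, which is independent of $x_i$. Lemma 4 therefore gives $\mu_i=x_i^\top\bar\theta_{-i}\prec1$.

Now fix $i$ and drop that index. Let $\lambda$, $\mathcal D$ and $W$ belong to $p(\theta\mid y_{-i})$. Let $\mathrm E_-$ denote expectation, given the data, over this posterior and an independent $\xi\sim N(0,1)$. With $\sigma^2=|x|^2/\lambda$, we have $v\le\sigma^2\prec1$.

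**Step 2: moments after tilting.** For $0\le t\le1$, define

$$f_t=\mu+\sqrt t\,(f-\mu)+\sqrt{(1-t)v}\,\xi,\qquad \rho_t=\frac{e^{-\ell(f_t)}}{\mathrm E_-e^{-\ell(f_t)}},\qquad \langle\,\cdot\,\rangle_t=\mathrm E_-[\rho_t\,\cdot\,].$$

At $t=1$ this is the full posterior. At $t=0$, the tilted law of $f_0$ is that of Lemma 5.

We have $\mathrm E_-e^{s(f_t-\mu)}\le e^{s^2\sigma^2/2}$. Jensen's inequality gives $-\log\mathrm E_-e^{-\ell(f_t)}\le\ell(\mu)+Lv/2$. Convexity of $\ell$ then gives $\log\rho_t\le Lv/2-\ell'(\mu)(f_t-\mu)$. Thus

$$0\le\log\mathrm E_-\rho_t^2\le L\sigma^2+2\ell'(\mu)^2\sigma^2\prec1.$$

Let $\varphi_0(\theta)=(\theta-\bar\theta_{-i})^\top\Sigma(\theta-\bar\theta_{-i})$. By (10) and (14), $(\mathrm E_-|\mathcal D\varphi_0|^p)^{1/p}\le C\sqrt{p/n}\,\lambda^{-3/2}$. Define

$$Y=\frac{n|W[x,x,x]|+\sqrt n\,|W[\cdot,x,x]|+n|x^\top\mathcal D\varphi_0|}{1+L\|X_{-i}\|^3\lambda^{-3}+\lambda^{-3/2}}+\frac{|f_t-\mu|}{1+\sigma}.$$

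Under the joint law $\mathbb E\,\mathrm E_-$, the vector $x$ is independent of the pair formed by $\theta$ and the other observations. Lemma 4 shows that $Y$ has $L^p$ norm at most $Cp^{3/2}$ under this law. Summing the exponential series gives $\mathbb E\,\mathrm E_-e^{\sqrt Y}\le C$, and hence $\log\mathrm E_-e^{\sqrt Y}\prec1$. By Cauchy–Schwarz,

$$0\le a_t:=\log\langle e^{\sqrt Y/2}\rangle_t\le\tfrac12\log\mathrm E_-\rho_t^2+\tfrac12\log\mathrm E_-e^{\sqrt Y}\prec1.$$

Under $\langle\cdot\rangle_t$, the event $\sqrt Y/2>a_t+s$ has probability at most $e^{-s}$. Therefore $\langle Y^k\rangle_t\le C_k(1+a_t)^{2k}$. Both denominators in $Y$ are $O_\prec(1)$, so for every $k$,

$$\Big\langle\big(n|W[x,x,x]|+\sqrt n\,|W[\cdot,x,x]|+n|x^\top\mathcal D\varphi_0|+|f_t|\big)^k\Big\rangle_t\prec1. \tag{20}$$

**Step 3: Gaussian approximation.** Differentiate $\mathrm E_-F(f_t)$ for $0<t<1$. Apply (15) to the term containing $f-\mu$, and Gaussian integration by parts to the term containing $\xi$. The two terms $\pm\frac v2\mathrm E_-F''(f_t)$ cancel, leaving

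$$\frac d{dt}\mathrm E_-F(f_t)=\frac{\sqrt t}{2}\,\mathrm E_-\big[W[x,x,x]F'''(f_t)\big].$$

Write $\mathcal T\varphi=e^{\ell}(\varphi e^{-\ell})'''$. With all functions evaluated at $f_t$, we obtain

$$\frac d{dt}\log\mathrm E_-e^{-\ell}=\frac{\sqrt t}2\big\langle W[x,x,x]\,\mathcal T1\big\rangle_t,\qquad
\frac d{dt}\langle\varphi\rangle_t=\frac{\sqrt t}2\big\langle W[x,x,x]\,(\mathcal T\varphi-\langle\varphi\rangle_t\mathcal T1)\big\rangle_t.$$

Take $\varphi$ among $1,f,f^2,\ell',\ell'',\ell'^2,f\ell'$. By (i), both $\varphi$ and $\mathcal T\varphi$ are bounded by a polynomial in $|f|$ and $|\ell'(0)|$. By (20) and Cauchy–Schwarz, both derivatives are $O_\prec(1/n)$. Integrating over $t$ and using (12) proves (17). It also proves

$$\langle\ell''\rangle-\mathrm{Var}\,\ell'=A''+O_\prec(1/n). \tag{21}$$

**Step 4: proof of (18).** Apply (14) with $\psi=\rho_1$, whose gradient is $-\ell'(f)\rho_1x$. Taking $\varphi$ linear, and then $\varphi=\varphi_0$, gives

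$$|\bar\theta-\bar\theta_{-i}|\le\lambda^{-1}|x|\langle|\ell'|\rangle\prec1,\qquad
\langle\varphi_0\rangle-\mathrm E_-\varphi_0=-\langle\ell'\,x^\top\mathcal D\varphi_0\rangle\prec n^{-1}.$$

Since $\|\Sigma\|\le B/n$, we also have $\varphi_0(\bar\theta)\prec1/n$. The first claim follows from

$$\operatorname{tr}\Sigma(\Gamma-\Gamma_{-i})=\langle\varphi_0\rangle-\mathrm E_-\varphi_0-\varphi_0(\bar\theta).$$

The second follows from the first and Lemma 4, because $v=x^\top\Gamma_{-i}x$ and $\|\Gamma_{-i}\|\le1/\lambda$.

**Step 5: proof of (19).** Let $\varphi(f)=\ell'(f)-\Lambda^*f$ and $F=(\varphi-\langle\varphi\rangle)\rho_1$. Then $\mathrm E_-F=0$, so the left side of (15) is $\mathrm{Cov}(\theta,\varphi)$. By (17) and (21),

$$\mathrm E_-F'=\langle\ell''\rangle-\mathrm{Var}\,\ell'-\Lambda^*\{1-\mathrm{Cov}(f,\ell')\}\prec n^{-1}.$$

The ratio $F''/\rho_1$ is bounded by a polynomial in $|f|$ with $O_\prec(1)$ coefficients. By (20), the last term of (15) is $O_\prec(n^{-1/2})$. Restoring the index,

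$$e_i:=\mathrm{Cov}(\theta,\ell_i')-\Lambda_i^*\Gamma x_i\quad\text{satisfies}\quad|e_i|\prec n^{-1/2}.$$

The second identity in (16) becomes

$$\{Q+X^\top\mathrm{diag}(\Lambda^*)X\}\Gamma=I-\sum_jx_je_j^\top.$$

The sum has Frobenius norm at most $\|X\|(\sum_j|e_j|^2)^{1/2}\prec1$. The matrix in braces is at least $\lambda I$ because $\Lambda_j^*\ge\alpha$. This proves (19). ∎

### The pilot fit

**Lemma 8.** *$\hat v-\operatorname{tr}\Sigma\Gamma\prec n^{-1/2}$.*

*Proof.* Given the data, the two averages in (6) have expectations $n^{-1}\sum_j\mathrm{Var}f_j$ and $n^{-1}\sum_j\mathrm{Cov}(f_j,\ell_j')$. Their gradients in $(\theta^{(1)},\theta^{(2)})$ have norm at most $Cn^{-1}\|X\|\,|f^{(1)}-f^{(2)}|\prec n^{-1/2}$. By (10), applied given the data, each average is within $O_\prec(n^{-1/2})$ of its conditional expectation.

Put $D=n^{-1}\sum_j\{1-v_jA_j''(\mu_j,v_j)\}$. Lemma 5 and Jensen's inequality give $0<1/D\le1+Ln^{-1}\sum_jv_j\prec1$. By (17) and (18),

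$$\hat N-D\operatorname{tr}\Sigma\Gamma\prec n^{-1/2},\qquad \hat D-D\prec n^{-1/2}.$$

Either $\hat D\ge D/2$ or $2|\hat D-D|/D\ge1$. Since $\hat D\ge1/n$, it follows that

$$1/\hat D\le2/D+n\,(2|\hat D-D|/D)^2\prec1.$$

Hence $\hat N/\hat D-\operatorname{tr}\Sigma\Gamma\prec n^{-1/2}$. Rounding changes the ratio by at most $n^{-1/2}$. ∎

**Lemma 9.** *Let $w>0$ be any random variable with $w-\operatorname{tr}\Sigma\Gamma\prec n^{-1/2}$. Compute $\hat\theta$ and $R$ with $w$ in place of $\hat v$. Then*

$$|\hat\theta-\bar\theta|\prec1,\qquad \|R-\Gamma\|_F\prec1.$$

*Proof.* By (18), $w-v_j\prec n^{-1/2}$. Lemma 5 and (17) show that $\mu_j-wA_j'(\mu_j,w)$ is within $O_\prec(n^{-1/2})$ of $x_j^\top\bar\theta$. By (13) and the derivative bounds,

$$\Phi_{j,w}'(x_j^\top\bar\theta)-\gamma_j\prec n^{-1/2},\qquad \Phi_{j,w}''(x_j^\top\bar\theta)-\Lambda_j^*\prec n^{-1/2}.$$

The first bound and (16) show that the objective in (7) has gradient $O_\prec(1)$ at $\bar\theta$. It is $\lambda$-strongly convex, so $|\hat\theta-\bar\theta|\prec1$.

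Since $\Lambda_j=\Phi_{j,w}''(x_j^\top\hat\theta)$, the second bound and the uniform bound on $\Phi_{j,w}'''$ give $|\Lambda-\Lambda^*|\prec1$. The resolvent identity bounds the Frobenius distance between $R$ and the inverse in (19) by $\lambda^{-2}\|X\|^2|\Lambda-\Lambda^*|$. ∎

Lemmas 7 and 9 hold, with the same proofs, for a sample from which one observation has already been removed. This is why (iii) omits two observations.

**Lemma 10.** *Let $\Delta=\operatorname{tr}\Sigma(\Gamma-R)$. For every $i$,*

$$\hat\mu_i-\mu_i\prec n^{-1/2},\qquad v_i-r_i-\Delta\prec n^{-1}.$$

*Proof.* Fix $i$ and write $x=x_i$. In Steps 1–3 we replace $\hat v$ by a random variable $w>0$ with two properties:

- $w-\operatorname{tr}\Sigma\Gamma_{-i}\prec n^{-1/2}$;
- $w$ and the other observations are jointly independent of $(x_i,y_i)$.

In these steps, $X$ denotes the design without row $i$.

**Step 1: a path from the deleted fit to the full fit.** Let $\theta(t)$ minimize

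$$\tfrac12\theta^\top Q\theta+\sum_{j\ne i}\Phi_{j,w}(x_j^\top\theta)-t\,x^\top\theta.$$

Put

$$c_j(t)=\Phi_{j,w}''(x_j^\top\theta(t)),\qquad R(t)=\{Q+X^\top\mathrm{diag}(c(t))X\}^{-1},\qquad a(t)=XR(t)x.$$

With dots denoting $t$-derivatives, $\dot\theta=R(t)x$. At $t_*=-g_i$ we have $\theta(t_*)=\hat\theta$. The Sherman–Morrison formula gives $r_i=x^\top R(t_*)x$.

The function $t\mapsto\Phi_{i,w}'(x^\top\theta(t))$ is nondecreasing and equals $-t_*$ at $t_*$. Hence $|t_*|\le|\Phi_{i,w}'(x^\top\theta(0))|$.

Lemma 9 for the deleted sample gives $|\theta(0)-\bar\theta_{-i}|\prec1$ and $\|R(0)-\Gamma_{-i}\|_F\prec1$. Both differences are independent of $x$. By Lemma 4,

$$x^\top\theta(0)-\mu_i\prec n^{-1/2},\qquad v_i-x^\top R(0)x=\operatorname{tr}\Sigma\{\Gamma_{-i}-R(0)\}+O_\prec(n^{-1}). \tag{22}$$

The trace is $O_\prec(n^{-1/2})$, so $x^\top R(0)x-w\prec n^{-1/2}$. Lemma 5 and (22) also give $t_*\prec1$.

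**Step 2: variation along the path.** We show that

$$\sup_{|t|\le|t_*|}\Big(\big|x^\top\{R(t)-R(0)\}x\big|+\big|\operatorname{tr}\Sigma\{R(t)-R(0)\}\big|\Big)\prec n^{-1}. \tag{23}$$

Let $\mathcal K\prec1$ denote a polynomial in $\|X\|,|x|,1/\lambda,w,|t_*|$ that may change between uses. Inequalities involving $\mathcal K$ hold for all $|t|\le|t_*|$ at once.

We have $|a|\le\mathcal K$ and $\dot c=\Phi'''a$, so $|\dot c|\le\mathcal K$ and $|c(t)-c(0)|\le\mathcal K$. The resolvent identity gives

$$a(t)-a(0)=-XR(t)X^\top\{(c(t)-c(0))\,a(0)\}.$$

The right side has Euclidean norm at most $\mathcal K\max_j|a_j(0)|$. Therefore $|a(t)|_4\le\mathcal K|a(0)|_4$.

By independence and Lemma 4, $a_j(0)\prec n^{-1/2}$. Thus $s:=|a(0)|_4^2\prec n^{-1/2}$. Using $\dot a=-XR(t)X^\top(\dot c\,a)$ and $\ddot c=\Phi''''a^2+\Phi'''\dot a$, we obtain

$$|a^2|+|\dot c\,a|+|\dot a|+|\ddot c|\le\mathcal Ks.$$

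With $E_1=X^\top\mathrm{diag}(\dot c)X$ and $E_2=X^\top\mathrm{diag}(\ddot c)X$,

$$\ddot R(t)=-R(t)E_2R(t)+2R(t)E_1R(t)E_1R(t).$$

It follows that

$$|x^\top\ddot Rx|\le|\ddot c|\,|a^2|+\mathcal K|\dot c\,a|^2\le\mathcal Ks^2\prec n^{-1},$$

$$|\operatorname{tr}\Sigma\ddot R|\le\mathcal K\big(\|\Sigma\|_F|\ddot c|+\|\Sigma\|\,|\dot c|^2\big)\le\mathcal K\big(n^{-1/2}s+n^{-1}\big)\prec n^{-1}.$$

For the first derivative, $\dot R(0)=T[\cdot,\cdot,x]$, where

$$T=-\sum_{j\ne i}\Phi_{j,w}'''(x_j^\top\theta(0))\,\{R(0)x_j\}^{\otimes3}.$$

This tensor is independent of $x$, and $\|T\|_*\prec1$ by (11). Lemma 4 gives $x^\top\dot R(0)x=T[x,x,x]\prec1/n$. Also, $\operatorname{tr}\Sigma\dot R(0)$ is a linear form in $x$ whose coefficient vector has norm at most $\|T\|_*\|\Sigma\|_F\prec n^{-1/2}$. It is therefore $O_\prec(1/n)$ as well. Taylor's theorem proves (23).

**Step 3: conclusion for $w$.** By (22) and (23),

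$$\hat\mu_i=x^\top\theta(t_*)-wt_*=x^\top\theta(0)+\int_0^{t_*}\{x^\top R(t)x-w\}\,dt=\mu_i+O_\prec(n^{-1/2}).$$

The matrix $R(t_*)-R$ has rank at most one and norm at most $1/\lambda$. Hence $\operatorname{tr}\Sigma\{R(t_*)-R\}\prec1/n$. Combining this with (18), (22) and (23),

$$v_i-r_i=\operatorname{tr}\Sigma\{\Gamma_{-i}-R(0)\}+O_\prec(n^{-1})=\operatorname{tr}\Sigma(\Gamma-R)+O_\prec(n^{-1}).$$

**Step 4: passing from $w$ to $\hat v$.** This step uses the rounding of $\hat v$. For $k\in\mathbb Z$, let

$$w_k=n^{-1/2}\max\{1,\lfloor\sqrt n\operatorname{tr}\Sigma\Gamma_{-i}\rfloor+k\}.$$

Let $Z_k$ be the value of $\sqrt n\,|\hat\mu_i-\mu_i|+n|v_i-r_i-\Delta|$ when the pilot variance is $w_k$. It is a function of the data.

The integer $K=\sqrt n\,\hat v-\lfloor\sqrt n\operatorname{tr}\Sigma\Gamma_{-i}\rfloor$ satisfies $\hat v=w_K$. By Lemma 8 and (18), $K\prec1$. In particular, $p_k:=\mathbb P(K=k)\le C(1+|k|)^{-4}$.

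Let $K'$ have the law of $K$ and be independent of everything else. Steps 1–3 apply to $w=w_{K'}$, so $\sum_kp_k\mathbb EZ_k^{4p}\le C_p$ for every $p$. Hölder's inequality gives

$$\mathbb EZ_K^p\le\sum_kp_k^{3/4}(\mathbb EZ_k^{4p})^{1/4}=\sum_kp_k^{1/2}\big(p_k\mathbb EZ_k^{4p}\big)^{1/4}\le C_p^{1/4}\sum_kp_k^{1/2}\le C_p'.$$

Thus $Z_K\prec1$, as required. ∎

### Proof of Proposition 1

**Linearization.** Define the vectors

$$\delta\mu=\mu-\hat\mu,\qquad \delta v=v-\hat v\mathbf 1,\qquad \delta\gamma=\gamma-g,\qquad \delta u=X(\bar\theta-\hat\theta).$$

By Lemmas 7, 8 and 10, every coordinate of $\delta\mu$ and $\delta v$ is $O_\prec(n^{-1/2})$. Write $\doteq$ for equality up to a vector with $O_\prec(1/n)$ coordinates. From now on, evaluate each $A_j$ and its derivatives at $(\hat\mu_j,\hat v)$. By (13), $g_j=A_j'$, and so $g_j\prec1$.

Expand the first three relations in (17) about this point. By (12) and the derivative bounds following Lemma 5,

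$$\begin{aligned}
\pi&\doteq-A-g\,\delta\mu-\tfrac12(b-g^2)\,\delta v,\\
\delta\gamma&\doteq b\,\delta\mu+(\tfrac12A'''-gb)\,\delta v,\\
\delta u&\doteq\delta\mu-\hat v\,\delta\gamma-g\,\delta v.
\end{aligned}\tag{24}$$

Since $\eta_j=1+\hat v\Lambda_j\le1+L\hat v$, the last two relations can be solved to give

$$\delta\gamma=\Lambda\,\delta u+\zeta\,\delta v+\epsilon,\qquad \delta\mu\doteq\eta\,\delta u+(g+\hat v\zeta)\,\delta v,$$

with $\epsilon\doteq0$. Subtracting the stationarity equation $Q\hat\theta+X^\top g=0$ from (16) gives $Q(\bar\theta-\hat\theta)=-X^\top\delta\gamma$. Hence $\delta u=-H(\zeta\,\delta v+\epsilon)$. Substitution in the first line of (24) yields

$$\pi\doteq-A+M\,\delta v+g\eta\,(H\epsilon).$$

By Lemma 10, $\delta v=r-\hat v\mathbf 1+\Delta\mathbf 1+\epsilon'$ with $\epsilon'\doteq0$. Consequently

$$e:=\pi-\pi^\circ-\Delta\beta\doteq g\eta\,\{H(\epsilon+\zeta\epsilon')\}.$$

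Put $\omega_j=1+|g_j|$. Since $\|H\|\prec1$ and $|g_j\eta_j|/\omega_j\le1+L\hat v$ for all $j$,

$$|e/\omega|\prec n^{-1/2}. \tag{25}$$

**Calibration.** Let $t=\pi-\tilde\pi$. If $\beta=0$, then $t=e$. Otherwise $\Delta$ cancels in (9), and $t=e-\beta e_J/\beta_J$. Averaging over $J$ alone,

$$\mathbb E_J\Big[|\beta/\omega|^2\,\frac{e_J^2}{\beta_J^2}\Big]=\sum_{j:\beta_j\ne0}\frac{e_j^2}{\omega_j^2}\le|e/\omega|^2.$$

By (25), $\mathbb E|t/\omega|^2\le4\,\mathbb E|e/\omega|^2\le C/n$. The construction is equivariant under permutations of the observations, so $\|t_i/\omega_i\|_2\le C/n$ for every $i$.

For $q<2$, Hölder's inequality and $\omega_i\prec1$ give

$$\|t_i\|_q\le\|t_i/\omega_i\|_2\,\|\omega_i\|_{2q/(2-q)}\le C_q/n.$$

If $|\ell_i'|\le L$, then $|g_i|\le L$ by (12), and the bound holds for $q=2$. ∎

### Proof of Proposition 2

With $t=\pi-\tilde\pi$, the error of (2) is $n(\bar t_{\mathcal S}-\bar t)$, where $\bar t_{\mathcal S}$ and $\bar t$ are the subsample mean and the full mean. For any surrogate with exchangeable errors, the variance formula for sampling without replacement gives

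$$\mathbb E(\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo})^2=\frac{n^2}{2}\Big(\frac1m-\frac1n\Big)\,\mathbb E(t_1-t_2)^2. \tag{26}$$

Together with Proposition 1, this proves the mean squared bound.

For the general bound, give $\{1,\dots,n\}$ the uniform probability measure. The linear map $t\mapsto\bar t_{\mathcal S}-\bar t$ has norm at most $2$ from $L^1$ to $L^1$, and at most $m^{-1/2}$ from $L^2$ to $L^2$. By Riesz–Thorin interpolation, its norm from $L^q$ to $L^q$ is at most $2m^{1/q-1}$ for $1<q<2$. Conditioning on $t$ and using Proposition 1,

$$\|\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo}\|_q\le2n\,m^{1/q-1}\|t_1\|_q\le C_q\,m^{1/q-1}.$$

Choose $q<2$ with $1/q\le1/2+\varepsilon$. The statement for two models follows from the triangle inequality. ∎

### Proof of Proposition 3

In this model $\Gamma=(I+X^\top X)^{-1}$. Put

$$h_i=x_i^\top\Gamma x_i\in[0,1),\qquad z=y-X\bar\theta=(I+XX^\top)^{-1}y.$$

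The LOO predictive distribution is Gaussian, with residual $z_i/(1-h_i)$ and variance $1/(1-h_i)$. Up to a term depending only on $X$, therefore,

$$\pi_i=-\frac{z_i^2}{2(1-h_i)}.$$

With probability tending to one, $\|X\|\le3$ and the Gram matrix of $x_1,x_2$ is at least $I/2$. Condition on such an $X$. Then $Z=(z_1,z_2)^\top$ is Gaussian with covariance at least $I/100$. The leading $2\times2$ block of $X\Gamma X^\top$ is at least $I/20$, so $h_1,h_2\ge1/20$.

For a Gaussian vector $Z$ with mean $\bar z$ and covariance $V$, and a symmetric matrix $G$,

$$\mathrm{Var}(Z^\top GZ)=2\operatorname{tr}(GVGV)+4\bar z^\top GVG\bar z\ge2\lambda_{\min}(V)\,\mathbb E|GZ|^2. \tag{27}$$

**Case (a).** Up to a term depending only on $X$, the surrogate is $-k(h_i)z_i^2/2$, where

- $k(h)=1$ for the plpd;
- $k(h)=1/(1+h)$ for $\log p(y_i\mid y)$;
- $k(h)=1/(1+h)+2h$ for WAIC and its two Taylor approximations.

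The last expression uses that the posterior variance of $\log p(y_i\mid\theta)$ is $h_iz_i^2+h_i^2/2$. These two terms are the first- and second-order Taylor terms.

In each case $1/(1-h)-k(h)\ge2h^3$. Thus, up to a function of $X$, $t_1-t_2=Z^\top GZ$ with $G$ diagonal and $|G_{jj}|\ge20^{-3}$. By (27), $\mathbb E(t_1-t_2)^2\ge c$.

**Case (b).** Condition also on the $2S$ residuals $y_j-x_j^\top\theta^{(s)}$, $j=1,2$. They determine $\tilde\pi_1$ and $\tilde\pi_2$. They form $S$ observations of $Z$ with independent Gaussian noise of covariance at least $I/20$. The conditional covariance of $Z$ is therefore at least $I/(100+20S)$.

Under this conditioning, $t_1-t_2$ is a constant plus $Z^\top GZ$, with $G$ diagonal and $|G_{jj}|\ge1/2$. Applying (27) and averaging gives $\mathbb E(t_1-t_2)^2\ge c/S$.

In both cases (26) proves the mean squared lower bound.

Finally, fix $m$ and $S$. Given $X$, each $z_i$ is centered Gaussian with variance at most one, and $1/(1-h_i)\le1+|x_i|^2$. Hence $\pi_i$ and the surrogates in (a) have bounded fourth moments. So does the importance sampling surrogate, which lies between the smallest and largest of the $S$ log-likelihood values.

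The normalized error $\mathcal E=(\widehat{\mathrm{elpd}}-\mathrm{elpd}_{\rm loo})/n$ therefore has a bounded fourth moment, while its second moment stays bounded away from zero as $n\to\infty$. By Hölder's inequality,

$$\mathbb E|\mathcal E|\ge\frac{(\mathbb E\mathcal E^2)^{3/2}}{(\mathbb E\mathcal E^4)^{1/2}},$$

which does not tend to zero. Hence (3) fails. ∎
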